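# Meta-Reinforcement Learning from Preferences Alone via Rank Embedding: Polynomial-Time Adaptation and the Price of Missing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for few-shot adaptation from preference queries typically assume reward signals during meta-training and a correctly learned task embedding. This paper removes both requirements for a finite library of $N$ policies. We assume that preferences are ordered by some unknown $d$-dimensional bilinear score, and we measure regret in that score, normalized to have range at most one. We give a meta-learner that sees only comparisons between policies, runs in expected time $N\cdot\mathrm{poly}(d,1/\varepsilon,\log N)$, and reaches expected regret $\varepsilon$ on a new task with $\tilde O(d^2/\varepsilon^3)$ comparisons. It uses $\mathrm{poly}(d/\varepsilon)\log N$ training tasks, each of which may be queried on the whole library. It needs no features, margins or conditions on the task distribution, and it never recovers the embedding. For error-free answers and unrestricted computation, we also determine the worst-case optimal number of comparisons on the new task. It is $\tilde\Theta(d/\varepsilon)$ when meta-training sees only comparisons, against $\tilde\Theta(d)$ when it sees the scores.

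## 1. Introduction

Reinforcement learning (RL) from human feedback replaces a hand-designed reward by comparisons of behaviors (Christiano et al., 2017). Comparisons are expensive, so meta-RL methods use earlier tasks to reduce the number needed on a new one (Ren et al., 2022; Hejna & Sadigh, 2023). POEM (Xu & Zhu, 2025) learns task and policy embeddings whose inner products preserve the preference order. It then adapts by discarding embeddings that contradict the human's answers.

This approach leaves two basic questions open. First, its analysis starts from a perfectly trained encoder, although fitting one is a nonconvex problem. Is the *existence* of an order-preserving embedding enough for efficient adaptation? Second, meta-training needs a reward function for every training task, although the difficulty of writing rewards is the reason for using preferences. What is lost without these rewards?

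*Table 1. Worst-case number of comparisons on the new task for expected regret $\varepsilon$, with error-free answers.*

| Meta-training data | Comparisons | Meta-training time | Result |
|---|---|---|---|
| Comparisons only | $\tilde O(d^2/\varepsilon^3)$ | $N\cdot\mathrm{poly}(d/\varepsilon,\log N)$ | Theorem 1 |
| Comparisons only | $\tilde\Theta(d/\varepsilon)$ | $N^{\mathrm{poly}(d/\varepsilon)}$ | Theorem 2(a,b) |
| Numerical scores | $\tilde\Theta(d)$ | polynomial | Theorem 2(c) |

**Main contribution.** We answer both questions for finite policy libraries, with regret measured in the embedding's score (Table 1).

On the algorithmic side, existence is enough. Our meta-learner builds features from the rankings of a few training tasks and trains their weights by multiplicative updates. To our knowledge, it is the first method that finds a near-best policy from purely ordinal data with time, tasks and queries all polynomial in $d$, for arbitrary hidden embeddings and task distributions. It also tolerates errors on near ties.

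On the information side, missing rewards cost a factor of $1/\varepsilon$, up to logarithms. With numerical scores, the number of queries is polylogarithmic in $1/\varepsilon$. Without them it is linear in $1/\varepsilon$ in the worst case, even with unlimited training data.

**Related works.** Appendix A compares these results with earlier work and credits the tools we use.

## 2. Problem Statement

**Tasks and preferences.** Tasks $\mathcal T$ are drawn independently from an unknown distribution $\mathbb P(\Gamma)$. Their rewards and dynamics may differ. A library $\Pi$ contains $N\ge2$ policies, which the learner knows only by name. For each pair of distinct policies, a task has a fixed answer, either $x\succ_{\mathcal T}y$ or $y\succ_{\mathcal T}x$. The answers need not be transitive. Write $\operatorname{osc}(f)=\max_\Pi f-\min_\Pi f$.

**Assumption 1.** There are vectors $z_{\mathcal T},z_x\in\mathbb R^d$ and a tolerance $\xi\ge0$ such that the scores $u_{\mathcal T}(x)=\langle z_{\mathcal T},z_x\rangle$ satisfy $\operatorname{osc}(u_{\mathcal T})\le1$ and
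$$x\succ_{\mathcal T}y\ \Longrightarrow\ u_{\mathcal T}(x)\ge u_{\mathcal T}(y)-\xi .$$

For $\xi=0$ this is the order-preserving property of Xu & Zhu (2025), and the bound on the oscillation only fixes the scale of $z_{\mathcal T}$. For $\xi>0$ it is their error-tolerance model. The learner knows $d$, but neither the vectors nor $\xi$.

**Meta-RL from preferences alone.** During meta-training, the learner draws tasks and may ask each of them any comparisons. During the meta-test, it queries a fresh task $\mathcal T_{new}$ and outputs $\hat\pi\in\Pi$. Its regret is
$$\mathrm{Reg}=\max_{x\in\Pi}u_{\mathcal T_{new}}(x)-u_{\mathcal T_{new}}(\hat\pi).$$
Probabilities and expectations include the training tasks, the new task and the learner's randomness. Throughout, $\varepsilon,\delta\in(0,1/2]$, and a tilde hides factors polylogarithmic in $d,N,1/\varepsilon,1/\delta$.

**Scores and returns.** If tasks share their dynamics and rewards are linear in $d$ hidden features, the score can be taken to be the normalized return. More generally, if the return is a nondecreasing $L$-Lipschitz function of the score, the loss in return is at most $L\cdot\mathrm{Reg}$. Section 7 shows that order preservation alone cannot control returns.

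## 3. Method Overview

The method has two modules, which share a feature map $\psi$ on $\Pi$.

**Adaptation** discards policies that, according to $\psi$, cannot be much better than a policy already examined. For each $x\in\Pi$ it records a *certificate* $c_x$, a linear functional on functions of $\Pi$. When $\xi=0$,
$$u_{\mathcal T}(x)-u_{\mathcal T}(\hat\pi)\le c_x(u_{\mathcal T}),\qquad \|c_x(\psi)\|\le\eta ,$$
where $\eta$ is an accuracy parameter and $c_x$ acts on $\psi$ coordinatewise.

**Meta-training** cannot evaluate $c_x(u_{\mathcal T})$, so it cannot tell whether a mistake was costly. It instead adjusts $\psi$ until the certificates of the best policies are small, on average, for *every* score that could explain the observed rankings.

Both modules use randomized quicksort, denoted $\mathrm{Sort}$, which lists a set from most to least preferred. We write $\mathrm{Best}$ for the version that computes only the first element.

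## 4. Rank Embedding

We draw $n$ training tasks, called *anchors*, with hidden scores $u_1,\dots,u_n$, and sort $\Pi$ under each. The features are motivated by two observations.

**Insight 1.** A new score is usually a small linear combination of the anchor scores.

**Lemma 1.** *Suppose Assumption 1 holds, and let $\mathcal T\sim\mathbb P(\Gamma)$ be independent of the anchors. There are an event $E$ and a random vector $a\in\mathbb R^n$ such that $z_{\mathcal T}=\sum_t a_tz_{\mathcal T_t}$ on $E$, and*
$$\Pr(E^c)\le\frac{2d}{n+1},\qquad \|a\|\le1,\qquad \mathbb E\|a\|^2\le\frac{2d}{n+1}.$$

**Insight 2.** A function that decreases along a list is, up to a constant, a nonnegative combination of threshold indicators. The indicators are known even though the function is not.

Let $\Theta=[n]\times[N-1]$. For $\theta=(t,r)$, let $h_\theta(x)=1$ if $x$ is among the first $r$ policies of anchor $t$, and $h_\theta(x)=0$ otherwise. A positive probability vector $\sigma$ on $\Theta$ defines the *rank embedding*
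$$\psi_\sigma(x)=\big(\sqrt{\sigma_\theta}\,h_\theta(x)\big)_{\theta\in\Theta}.$$
It has $n(N-1)$ coordinates, but its effective dimension has a bound independent of $N$ and $\sigma$.

**Lemma 2.** *Let each of $\Delta_1,\dots,\Delta_k$ have the form $\psi_\sigma(x)-\psi_\sigma(y)$. For every $\eta>0$,*
$$\ln\det\Big(I+\eta^{-2}\sum_{l=1}^k\Delta_l\Delta_l^\top\Big)\le\frac{9.5\sqrt{nk}}{\eta}.$$

Both lemmas are proved in Appendix B.2.

## 5. Meta-Training with Rank Embedding

An anchor's score may fall sharply at one unknown position. Under uniform weights, that threshold has weight about $1/(nN)$, so a certificate can be small on $\psi_\sigma$ and large on the score. Algorithm 1 raises the weights of the thresholds on which certificates are large.

**Algorithm 1: Meta-training**

**Require:** $d,\varepsilon$. Set $n=\lceil4d/\varepsilon\rceil$, $\eta=\varepsilon/(6\sqrt d)$, $K=\lceil200n/\eta^2\rceil$ and $M=\lceil4K\ln(nN)/\eta^2\rceil$.

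1. Draw $n$ anchors and run $\mathrm{Sort}(\Pi)$ on each. Set $w_\theta=1$ for all $\theta\in\Theta$.
2. For $m=1,\dots,M$:
   - Set $\sigma^{(m)}=w/\sum_\theta w_\theta$ and draw a fresh task $\mathcal T'_m$.
   - Run $\mathrm{Adapt}(\psi_{\sigma^{(m)}},\eta,K)$ (Algorithm 2) on $\mathcal T'_m$.
   - Compute $x_m=\mathrm{Best}(\Pi)$ on $\mathcal T'_m$. Let $c_m$ be the certificate of $x_m$.
   - Let $\ell_m(\theta)$ be $c_m(h_\theta)^2$ rounded down to a multiple of $\eta^2$.
   - Update $w_\theta\leftarrow w_\theta\,\big(1+\ell_m(\theta)/(2K)\big)$.
3. Return $\sigma=\sigma^{(m)}$ for a uniformly random $m\in[M]$.

The updates turn a bound on the weighted average over thresholds into a bound at every threshold.

**Lemma 3.** *In every run of Algorithm 1, $\frac1M\sum_m c_m(h_\theta)^2\le4\eta^2$ for all $\theta\in\Theta$.*

The proof is in Appendix B.4. By Insight 2 and convexity, the bound extends to every function of oscillation at most one that is monotone in an anchor's ranking.

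## 6. Adaptation from Human Feedback by Certified Elimination

Fix Euclidean features $\psi$ and $\eta\in(0,1]$. For a sequence of policies $Y=(y_1,\dots,y_j)$, put
$$\Delta_l=\psi(y_l)-\psi(y_{l+1}),\qquad A_i=\eta^2I+\sum_{l<i}\Delta_l\Delta_l^\top .$$
We say that $Y$ *covers* $x$ if, for some $i\le j$,
$$(\psi(x)-\psi(y_i))^\top A_i^{-1}(\psi(x)-\psi(y_i))\le1. \tag{1}$$
Informally, $x$ then differs from $y_i$ by no more than the steps that lead from $y_i$ up to $y_1$. A *chain* is a sequence in which no term is covered by the terms before it.

**Algorithm 2: $\mathrm{Adapt}(\psi,\eta,K)$**

1. Set $U=\Pi$, $W=\emptyset$ and $s=\lceil4K\log_2(4K)\rceil$.
2. While $U\neq\emptyset$:
   - Draw $s$ independent uniform samples from $U$ and sort the distinct ones.
   - Starting from an empty $Y$, scan the sorted list and append each policy that $Y$ does not yet cover.
   - Add $y_1$ to $W$. Remove from $U$ every policy covered by $Y$.
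3. Return $\hat\pi=\mathrm{Best}(W)$.

Suppose $x$ is removed through index $i$ in (1). Set $\mu_l=\Delta_l^\top A_i^{-1}(\psi(x)-\psi(y_i))$ for $l<i$. The certificate of $x$ is
$$c_x(f)=f(x)-f(y_i)-\sum_{l<i}\mu_l\big(f(y_l)-f(y_{l+1})\big). \tag{2}$$

**Lemma 4.** *Suppose every chain has length at most $K$. For arbitrary fixed answers, Algorithm 2 makes $O(K\log^2(2K)\log N)$ comparisons in expectation. Moreover, for every $x\in\Pi$:*

*(a) $\|c_x(\psi)\|\le\eta$.*

*(b) $|c_x(f)|\le\sqrt{2K}\operatorname{osc}(f)$ for all $f:\Pi\to\mathbb R$.*

*(c) Under Assumption 1, $u_{\mathcal T}(x)-u_{\mathcal T}(\hat\pi)\le c_x(u_{\mathcal T})+6\xi\sqrt K$.*

*The hypothesis holds with $K=\lceil200n/\eta^2\rceil$ for every rank embedding, and with $K=\lceil1+2d\log_2(1+4d/\eta^2)\rceil$ for every $\psi:\Pi\to[-1,1]^d$.*

We can now state the main guarantee.

**Theorem 1.** *Suppose Assumption 1 holds. Run Algorithm 1, and then run $\mathrm{Adapt}(\psi_\sigma,\eta,K)$ on $\mathcal T_{new}$. Then*
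$$\mathbb E[\mathrm{Reg}]\le\varepsilon+O\big(\xi\,(d/\varepsilon)^{3/2}\big),$$
*with the following resources.*

*(a) The new task answers $O\big(d^2\varepsilon^{-3}\log^2(d/\varepsilon)\log N\big)$ comparisons in expectation.*

*(b) Meta-training uses $O\big(d^3\varepsilon^{-5}\log(dN/\varepsilon)\big)$ tasks, each answering $\tilde O(N+d^2/\varepsilon^3)$ comparisons in expectation.*

*(c) The total expected running time is $N\cdot\mathrm{poly}(d,1/\varepsilon,\log N)$.*

Lemma 4 and Theorem 1 are proved in Appendices B.3 and B.4. The algorithm does not depend on the embedding, so the bound holds for every embedding that satisfies Assumption 1. This matters because the comparisons may be far from determining the scores.

Random errors can be handled without knowing their exact law.

**Corollary 1.** *Keep the bilinear scores of oscillation at most one, but let answers be independent and random. Suppose $x$ beats $y$ with probability at least $\frac12+\kappa$ whenever $u_{\mathcal T}(x)>u_{\mathcal T}(y)+\xi$, for a known $\kappa>0$. Replace each comparison by a stored majority of $O(\kappa^{-2}\log(dN/\varepsilon))$ answers. Then the regret bound of Theorem 1 increases by at most $\varepsilon$.*

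## 7. The Price of Missing Rewards

We next ask how many comparisons are needed when computation is free. Call a learner *$(\varepsilon,\delta)$-correct* if $\Pr(\mathrm{Reg}>\varepsilon)\le\delta$ on every instance that satisfies Assumption 1 with $\xi=0$. Its *cost* is the worst-case expected number of comparisons on the new task.

**Theorem 2.**

*(a) There is an $(\varepsilon,\delta)$-correct learner that meta-trains on comparisons only and has cost*
$$O\Big(\frac d\delta\,\log^3\frac d{\varepsilon\delta}\,\log N\Big).$$
*It uses $\mathrm{poly}(d/(\varepsilon\delta))\log N$ training tasks and meta-training time $N^{\mathrm{poly}(d/(\varepsilon\delta))}$.*

*(b) Let $d\ge7$, $\delta\le1/20$ and $N\ge d/\delta$. Every $(1/2,\delta)$-correct learner that meta-trains on comparisons only has cost at least $d/(640\delta)$, however many training tasks it uses.*

*(c) If training tasks reveal their scores on $\Pi$, cost $\tilde O(d)$ suffices with $\lceil d/\delta\rceil$ tasks. Under the conditions of (b), cost $\Omega(d)$ is necessary.*

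The proof is in Appendix B.5. For expected regret $\varepsilon$, apply (a) and (c) with both parameters equal to $\varepsilon/2$. Conversely, Markov's inequality lets us apply (b) with $\delta=2\varepsilon$. This gives the last two rows of Table 1 for $d\ge7$, $\varepsilon\le1/40$ and $N\ge d/(2\varepsilon)$.

The lower bound uses one-step MDPs whose returns equal the scores up to a constant. It holds even if the distribution of rankings is known. Rankings reveal which policy each task prefers, but they do not reveal which tasks lose much from a wrong choice.

The construction also explains our model. Appendix B.5 gives returns that need $\Omega(N)$ comparisons for expected loss $1/8$, although they have both a three-dimensional order-preserving embedding and an exact factorization with bounded norms. Hence some link between score and return is necessary, and a norm bound cannot replace the dimension bound in Assumption 1.

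## 8. Conclusion

For a finite policy library, the existence of a low-dimensional order-preserving embedding suffices for polynomial-time adaptation from comparisons alone, with regret measured in its score. Numerical scores in meta-training reduce the optimal query cost from $\tilde\Theta(d/\varepsilon)$ to $\tilde\Theta(d)$. The results are theoretical, and the constants are not optimized. We do not know whether cost $\tilde O(d/\varepsilon)$ is attainable in polynomial time, or whether every training task can also be limited to few comparisons.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Acharya, J., Falahatgar, M., Jafarpour, A., Orlitsky, A., and Suresh, A. T. Maximum selection and sorting with adversarial comparators. *JMLR*, 2018.

Ailon, N. and Mohri, M. An efficient reduction of ranking to classification. *COLT*, 2008.

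Arora, S., Hazan, E., and Kale, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.

Balcan, M.-F., Blum, A., and Vempala, S. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. Group fairness in committee selection. *EC*, 2019.

Christiano, P. F., et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

Cohen-Addad, V., et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

Gunasekar, S., Koyejo, O., and Ghosh, J. Preference completion from partial rankings. *NeurIPS*, 2016.

Hejna, J. and Sadigh, D. Few-shot preference learning for human-in-the-loop RL. *CoRL*, 2023.

Jacquet-Lagrèze, E. and Siskos, J. Assessing a set of additive utility functions for multicriteria decision-making, the UTA method. *European Journal of Operational Research*, 1982.

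Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.

Katz-Samuels, J. and Scott, C. Nonparametric preference completion. *AISTATS*, 2018.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

Oh, S., Thekumparampil, K. K., and Xu, J. Collaboratively learning preferences from ordinal data. *NeurIPS*, 2015.

Park, D., Neeman, J., Zhang, J., Sanghavi, S., and Dhillon, I. S. Preference completion: Large-scale collaborative ranking from pairwise comparisons. *ICML*, 2015.

Ren, Z., Liu, A., Liang, Y., Peng, J., and Ma, J. Efficient meta reinforcement learning for preference-based fast adaptation. *NeurIPS*, 2022.

Xu, S. and Zhu, M. Meta-reinforcement learning with adaptation from human feedback via preference-order-preserving task embedding. *ICML*, 2025.

Zhang, G., Tatti, N., and Gionis, A. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023.

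# Appendix

## A. Related works

**Meta-RL with adaptation from human feedback.** Ren et al. (2022) and Xu & Zhu (2025) meta-train with rewards. The latter introduce the order-preserving property and analyze the concentration of candidate embeddings, given a perfect encoder and decoder. Theorem 1 covers meta-training and adaptation together and bounds the regret of the output.

**Comparisons with known features.** Kane et al. (2017) introduced the scheme of sampling, sorting and eliminating by inference. Zhang et al. (2023) used it to find a near-best item with $O(d\log^2(d/\varepsilon)\log N)$ comparisons, and Cohen-Addad et al. (2025) developed it for combinatorial optimization. These methods need the item vectors. Algorithm 2 is a variant of their scheme, designed to produce certificates with bounded coefficients. The upper bound in Theorem 2(c) is essentially a consequence of this earlier work and serves as a baseline.

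**Preferences without features.** Park et al. (2015) and Oh et al. (2015) estimate low-rank preferences under parametric choice models. The closest models to ours allow an unknown monotone transformation for each user. Gunasekar et al. (2016) bound a surrogate ranking loss for a nuclear-norm estimator, which does not control regret against the best item. Katz-Samuels & Scott (2018) prove consistency of a nearest-neighbor method, whose guarantee needs exponentially many users in $d$ for uniformly distributed users. These works use passive observations, whereas we choose the queries.

**Tools.** Representing a task through earlier tasks appears in Balcan et al. (2015). Sums of monotone functions of criteria underlie the UTA method (Jacquet-Lagrèze & Siskos, 1982). We also use:

- quicksort with inconsistent answers (Ailon & Mohri, 2008; Acharya et al., 2018);
- sample compression (Littlestone & Warmuth, 1986);
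- determinant potentials (Abbasi-Yadkori et al., 2011);
- multiplicative weights (Arora et al., 2012);
- barycentric spanners (Awerbuch & Kleinberg, 2008).

The minimax step in Theorem 2(a) is the stable-lottery argument of Cheng et al. (2019). The three-dimensional part of our lower bound follows the geometric-scaling idea of Kane et al. (2017).

## B. Analysis and Proof

### B.1. Sorting

**Lemma 5.** *For arbitrary fixed answers on $s$ policies, $\mathrm{Sort}$ and $\mathrm{Best}$ use $O(s\log s)$ and $O(s)$ expected comparisons, respectively. Under Assumption 1, if $x$ is listed before $y$, then $u_{\mathcal T}(x)\ge u_{\mathcal T}(y)-2\xi$.*

*Proof.* In a tournament on $j$ vertices, any $q$ vertices have average outdegree at least $(q-1)/2$. Hence at most $j/4+1$ vertices have outdegree below $j/8$, and the same holds for indegree. For $j\ge8$, a random pivot therefore leaves both parts with at most $7j/8$ vertices with probability at least $1/4$. Each policy thus meets $O(\log s)$ pivots in expectation. $\mathrm{Best}$ follows only the preferred part, whose expected size is $(j-1)/2$.

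If $x$ precedes $y$, then either $x\succ_{\mathcal T}y$, or $x\succ_{\mathcal T}p\succ_{\mathcal T}y$ for the pivot $p$ that separated them. ∎

For a subsequence $(y_1,\dots,y_j)$ of a list sorted under a task with score $u$, define the *envelope* $\tilde u(y_l)=\max_{l'\ge l}u(y_{l'})$. Lemma 5 gives
$$\tilde u(y_1)\ge\dots\ge\tilde u(y_j),\qquad 0\le\tilde u-u\le2\xi. \tag{3}$$

### B.2. Properties of the rank embedding

*Proof of Lemma 1.* Let $Z$ have rows $z_0=z_{\mathcal T}$ and $z_t=z_{\mathcal T_t}$ for $t\in[n]$. Let $H$ be the orthogonal projection onto its column space, and put $\tau=H_{00}$. The rows are exchangeable and $\operatorname{tr}H\le d$, so $\mathbb E\tau\le d/(n+1)$. Set $E=\{\tau\le1/2\}$. Markov's inequality bounds $\Pr(E^c)$.

From $HZ=Z$ and $H^2=H$ we get
$$(1-\tau)z_0=\sum_{t\ge1}H_{0t}z_t,\qquad\sum_{t\ge1}H_{0t}^2=\tau-\tau^2 .$$
On $E$, take $a_t=H_{0t}/(1-\tau)$, so that $\|a\|^2=\tau/(1-\tau)\le2\tau\le1$. Off $E$, take $a=0$. ∎

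*Proof of Lemma 2.* Partition $[0,1]$ into intervals $I_\theta$ of length $\sigma_\theta$, in lexicographic order of $\theta$. The map $e_\theta\mapsto\mathbf 1_{I_\theta}/\sqrt{\sigma_\theta}$ is an isometry into $L^2[0,1]$. It sends $\psi_\sigma(x)-\psi_\sigma(y)$ to the function equal to $h_\theta(x)-h_\theta(y)$ on $I_\theta$. Within each anchor's block, this function is a signed indicator of one interval. It is therefore bounded by one and has at most $2n$ jumps.

Let $P_q$ project onto the functions that are constant on each of $q$ equal cells. Only cells containing a jump contribute to the projection error, each at most $1/q$. Thus $\|\Delta_l-P_q\Delta_l\|^2\le2n/q$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G=\sum_l\Delta_l\Delta_l^\top$. Since $P_q$ has rank $q$,
$$\sum_{i>q}\lambda_i\le\operatorname{tr}\big((I-P_q)G\big)\le\frac{2nk}q.$$
For $i\ge2$, the choice $q=\lfloor i/2\rfloor$ gives
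$$\lambda_i\le\frac{2nk}{\lfloor i/2\rfloor\lceil i/2\rceil}\le\frac{9nk}{i^2}.$$
The final bound also holds for $i=1$, because $\lambda_1\le k$. With $\alpha=3\sqrt{nk}/\eta$,
$$\ln\det(I+\eta^{-2}G)\le\sum_{i\ge1}\ln\Big(1+\frac{\alpha^2}{i^2}\Big)\le\int_0^\infty\ln\Big(1+\frac{\alpha^2}{v^2}\Big)dv\le3.15\,\alpha .\qquad∎$$

### B.3. Analysis of the adaptation

*Proof of Lemma 4.*

**Chain length.** In a chain of length $k+1$, the failure of (1) gives $\Delta_i^\top A_i^{-1}\Delta_i>1$ for each $i\le k$. By the matrix determinant lemma, $\det A_{i+1}>2\det A_i$. Hence
$$2^k\le\det\Big(I+\eta^{-2}\sum_{l\le k}\Delta_l\Delta_l^\top\Big).$$
For a rank embedding, Lemma 2 gives $k\le188n/\eta^2$, so $k+1\le200n/\eta^2$.

For $\psi:\Pi\to[-1,1]^d$, put $v=k/d$ and $B=4d/\eta^2\ge4$. The arithmetic–geometric mean inequality gives $2^v\le1+Bv$. If $v\ge4$, then $v\le2^{v/2}$, and so $v\le2\log_2(1+B)$. This bound also holds when $v<4$.

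**Number of comparisons.** A sequence covers its own terms and everything that its prefixes cover. Each round therefore ends with a chain of at most $K$ samples that covers all $s$ samples.

Fix an ordered tuple of $j\le K$ sample indices and condition on those samples. If they cover less than half of $U$, they cover all the other samples with probability at most $2^{-(s-j)}$. The round thus fails to halve $U$ with probability at most
$$\sum_{j=1}^Ks^j2^{-(s-j)}\le2(2s)^K2^{-s}\le\tfrac12 .$$
The last step uses $2s\le2(4K)^2$, which implies $s\ge K\log_2(2s)+2$. The expected number of rounds is at most $2(\log_2N+1)$. By Lemma 5, each round has conditional expected cost $O(s\log s)$, and the final selection costs $O(\log N)$ in expectation.

**Parts (a) and (b).** Let $v=\psi(x)-\psi(y_i)$ and $D=[\Delta_1,\dots,\Delta_{i-1}]$. Then $\mu=D^\top A_i^{-1}v$ and $c_x(\psi)=v-D\mu=\eta^2A_i^{-1}v$. Therefore
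$$\|\mu\|^2+\eta^{-2}\|c_x(\psi)\|^2=v^\top A_i^{-1}v\le1 .$$
This proves (a). It also gives $1+\|\mu\|_1\le1+\sqrt{K-1}\le\sqrt{2K}$, so (b) follows from (2).

**Part (c).** Let $u=u_{\mathcal T}$, and let $\tilde u$ be its envelope along the chain that removed $x$. By (2), (3) and $\mu_l\le1$,
$$\begin{aligned}u(x)&\le c_x(u)+\tilde u(y_i)+\sum_{l<i}\big(\tilde u(y_l)-\tilde u(y_{l+1})\big)+2\xi\|\mu\|_1\\&=c_x(u)+\tilde u(y_1)+2\xi\|\mu\|_1 .\end{aligned}$$
Since $y_1\in W$, we have $\tilde u(y_1)\le u(y_1)+2\xi\le u(\hat\pi)+4\xi$. Finally, $4+2\|\mu\|_1\le6\sqrt K$. ∎

### B.4. Performance guarantee

*Proof of Lemma 3.* Lemma 4(a,b) gives
$$\sum_\theta\sigma^{(m)}_\theta\ell_m(\theta)\le\|c_m(\psi_{\sigma^{(m)}})\|^2\le\eta^2,\qquad0\le\ell_m(\theta)\le2K .$$
Each update multiplies the total weight by at most $e^{\eta^2/(2K)}$. Compare one final weight with the final total, using $\ln(1+v)\ge v/2$ on $[0,1]$:
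$$\frac1{4K}\sum_m\ell_m(\theta)\le\ln(nN)+\frac{M\eta^2}{2K}.$$
By the choice of $M$, the average of $\ell_m(\theta)$ is at most $3\eta^2$. Undoing the rounding adds at most $\eta^2$. ∎

*Proof of Theorem 1.*

**Certificates are small on anchor scores.** Let $\tilde u_t$ be the envelope of $u_t$ along the list of anchor $t$. By (3) and $\operatorname{osc}(u_t)\le1$,
$$\tilde u_t=\text{const}+\sum_rg_{t,r}h_{t,r},\qquad g_{t,r}\ge0,\quad\sum_rg_{t,r}\le1 .$$
Certificates vanish on constants, so Cauchy–Schwarz gives $c_m(\tilde u_t)^2\le\sum_rg_{t,r}c_m(h_{t,r})^2$. By Lemma 3, the average of this quantity over $m$ is at most $4\eta^2$. Lemma 4(b) and (3) give $|c_m(u_t-\tilde u_t)|\le2\xi\sqrt{2K}$. Hence, in every run and for every $t$,
$$\Big(\frac1M\sum_mc_m(u_t)^2\Big)^{1/2}\le2\eta+2\xi\sqrt{2K}. \tag{4}$$

**Regret.** Let $R_m$ be the regret of the adaptation on $\mathcal T'_m$. This task is independent of the anchors and of $\sigma^{(m)}$, just as $\mathcal T_{new}$ is. Therefore $\mathbb E[\mathrm{Reg}]=\frac1M\sum_m\mathbb ER_m$.

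By Lemma 5, $x_m$ is within $2\xi$ of optimal. Lemma 4(c) then gives $R_m\le c_m(u_{\mathcal T'_m})+8\xi\sqrt K$. Let $E_m$ and $a_m$ be given by Lemma 1 for $\mathcal T'_m$. On $E_m$ we have $c_m(u_{\mathcal T'_m})=\sum_ta_{m,t}c_m(u_t)$. Since $R_m\le1$ always,
$$R_m\le\mathbf 1_{E_m^c}+\|a_m\|\Big(\sum_tc_m(u_t)^2\Big)^{1/2}+8\xi\sqrt K .$$
Average over $m$, take expectations, and apply Cauchy–Schwarz together with (4). This step needs no independence between $a_m$ and $c_m$. We obtain
$$\begin{aligned}\mathbb E[\mathrm{Reg}]&\le\frac{2d}{n+1}+\sqrt{\frac{2dn}{n+1}}\big(2\eta+2\xi\sqrt{2K}\big)+8\xi\sqrt K\\&\le\frac\varepsilon2+\frac{\sqrt2}{3}\varepsilon+12\xi\sqrt{dK}.\end{aligned}$$
Since $K=O(d^2/\varepsilon^3)$, this is the claimed bound.

**Resources.** Parts (a) and (b) follow from Lemmas 4 and 5 and the values of $n$, $K$ and $M$. For (c), we may assume that $1/\varepsilon$ is an integer. In the notation of B.3,
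$$\mu=(\eta^2I+D^\top D)^{-1}D^\top v,\qquad v^\top A_i^{-1}v=\eta^{-2}\big(v^\top v-v^\top D\mu\big).$$
Thus only inner products of features are needed. Each takes $O(n)$ operations, given suffix sums of $\sigma$. A round of Algorithm 2 and a weight update each take $N\cdot\mathrm{poly}(K)$ operations. Because $\ell_m$ is rounded, all numbers are rationals with $\mathrm{poly}(d,1/\varepsilon,\log N)$ bits. ∎

*Proof of Corollary 1.* Regard the majority answers on all pairs as drawn together with each task. Apply Hoeffding's inequality and a union bound over $N^2$ pairs and $n+M+1$ tasks. With probability at least $1-\varepsilon$, every pair with a score gap above $\xi$ is answered correctly.

Correcting all violations yields independent, identically distributed tasks that satisfy Assumption 1. The runs on the corrected and uncorrected answers can be coupled to agree with probability at least $1-\varepsilon$, and regret is at most one. ∎

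### B.5. The price of missing rewards

*Proof of Theorem 2(a).* Set
$$n=\Big\lceil\frac{4d}\delta\Big\rceil,\quad\eta=\frac{\varepsilon}{2\sqrt{dn}},\quad K=\Big\lceil1+2d\log_2\Big(1+\frac{4d}{\eta^2}\Big)\Big\rceil,\quad b=\Big\lceil\frac{2d\sqrt{2nK}}\varepsilon\Big\rceil .$$
Sort $\Pi$ under $n$ anchors. Let $\mathcal F$ consist of all maps $\phi:\Pi\to\{0,1/b,\dots,1\}^d$ in which each coordinate is nonincreasing along some anchor's list. Then $|\mathcal F|\le(n(N+1)^b)^d$.

**One candidate is good.** Among the anchor vectors, choose a basis of their span with maximum volume. By Cramer's rule, every anchor vector has coefficients in $[-1,1]$ in this basis. Define $\phi^*\in\mathcal F$ by rounding $u_t-\min u_t$ down to multiples of $1/b$ for the basis anchors, and padding with zeros. This map depends only on the anchors.

On the event $E$ of Lemma 1, we have $u_{\mathcal T_{new}}=\text{const}+\langle w,\phi^*\rangle+e$, where
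$$\|w\|_\infty\le\|a\|_1\le\sqrt n,\qquad\operatorname{osc}(e)\le d\sqrt n/b .$$
By Lemma 4, the regret of $\mathrm{Adapt}(\phi^*,\eta,K)$ is then at most
$$\sqrt{dn}\,\eta+\sqrt{2K}\,d\sqrt n/b\le\varepsilon .$$
The event $E$ fails with probability at most $\delta/2$.

**A short list competes with every candidate.** Condition on the anchors. A sample $\omega$ consists of a fresh task, a sorted list of $\Pi$ under that task, and an output $y_\phi$ of $\mathrm{Adapt}(\phi,\eta,K)$ for every $\phi\in\mathcal F$. Let $L=\lceil4/\delta\rceil$. For $\Phi\in\mathcal F^L$, define
$$B(\phi,\Phi;\omega)=\mathbf 1\{y_\phi\text{ strictly precedes }y_{\phi'}\text{ in the list, for all }\phi'\in\Phi\}.$$
Draw $M'=\lceil8(L+1)\ln|\mathcal F|/\delta^2\rceil$ samples. Let $\hat B$ and $\bar B$ be the empirical and true means of $B$.

Suppose $\phi$ and the entries of $\Phi$ are drawn independently from any one distribution on $\mathcal F$. At most one of these $L+1$ candidates can be strictly first, so $\mathbb E\hat B(\phi,\Phi)\le1/(L+1)$ by symmetry. By the minimax theorem, there is a distribution $\lambda$ on $\mathcal F^L$ with
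$$\max_{\phi\in\mathcal F}\ \mathbb E_{\Phi\sim\lambda}\hat B(\phi,\Phi)\le\frac1{L+1}\le\frac\delta4 .$$
It can be found by a linear program of size $N^{\mathrm{poly}(d/(\varepsilon\delta))}$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_{\phi,\Phi}(\bar B-\hat B)\le\sqrt{\frac{(L+1)\ln|\mathcal F|}{2M'}}\le\frac\delta4 .$$

On the new task, draw $\Phi\sim\lambda$, run $\mathrm{Adapt}$ for each distinct entry, and return $\mathrm{Best}$ of the outputs. For the analysis, complete these runs to a sample $\omega$. The last two displays give $\Pr(B(\phi^*,\Phi;\omega)=1)\le\delta/2$. When $B=0$, the returned policy scores at least as well as $y_{\phi^*}$, because $\xi=0$. The total failure probability is at most $\delta$, and the cost is $O(LK\log^2(2K)\log N)$. ∎

*Proof of Theorem 2(b).*

**Construction.** Identify $\Pi$ with $[N]$. For $4\le m\le N$, let the task be uniform on $[m]$. For $S\subseteq[m]$, define
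$$v_i(j)=-\tfrac12N^{2(j-N)}\Big(\frac iN-\frac jN\Big)^2,\qquad u^S_i(j)=v_i(j)+\tfrac12\mathbf 1\{i=j\in S\}.$$
Expanding the square shows that $v$ has rank at most three, so $u^S$ has rank at most $|S|+3$. Its values lie in $[-\frac12,\frac12]$. Hence $u_i^S+\frac12$ is the return of a one-step MDP with $N$ actions.

Task $i$ ranks policy $i$ first. If $j<j'$ and both differ from $i$, then
$$N^{2j}(i-j)^2<N^{2j+2}\le N^{2j'}(i-j')^2 ,$$
so task $i$ prefers $j$ to $j'$. In particular, no answer depends on $S$.

**Search bound.** Suppose the learner makes at most $m/32$ expected comparisons on the new task. Fix its training data and random choices, which are independent of that task. Simulate it for at most $m/8$ queries, always answering in favor of the smaller index. Let $Q$ contain the policies queried, together with the output if the learner stops. Then $|Q|\le m/4+1\le m/2$.

If $i\notin Q$, task $i$ gives the same answers as the simulation. The learner then either makes more than $m/8$ queries or fails to output $i$. By Markov's inequality, the first event has overall probability at most $1/4$. Writing $p_i=\Pr(\hat\pi\ne i\mid\mathcal T_{new}=i)$, we conclude that
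$$\frac1m\sum_{i=1}^mp_i\ge\frac14 . \tag{5}$$

**Choice of $S$.** Take $m=\lfloor(d-3)/(5\delta)\rfloor$. The hypotheses give $\max\{4,\,d-3,\,d/(20\delta)\}\le m\le N$. Neither the $p_i$ nor the expected number of queries depends on $S$. Let $S$ consist of the $d-3$ indices with the largest $p_i$, so that Assumption 1 holds with $\xi=0$. On a task in $S$, a wrong output has regret above $1/2$. By (5),
$$\Pr(\mathrm{Reg}>1/2)\ge\frac{d-3}{4m}>\delta .$$
A correct learner therefore has cost greater than $m/32\ge d/(640\delta)$. ∎

*Proof of Theorem 2(c).* Fix $x_0\in\Pi$ and observe the scores of $n=\lceil d/\delta\rceil$ tasks. Let $V\subseteq\mathbb R^N$ be the span of the functions $u_t-u_t(x_0)$. Among $n+1$ vectors in a space of dimension at most $d$, at most $d$ lie outside the span of the others. By exchangeability, $u_{\mathcal T_{new}}-u_{\mathcal T_{new}}(x_0)\in V$ with probability at least $1-\delta$.

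Let the coordinates of $\phi:\Pi\to[-1,1]^d$ be an orthonormal basis of $V$, padded with zeros. On the event above, $u_{\mathcal T_{new}}=\text{const}+\langle w,\phi\rangle$ with $\|w\|\le\sqrt N$. Lemma 4 with $\eta=\varepsilon/\sqrt N$ gives regret at most $\varepsilon$ at cost $\tilde O(d)$.

For the lower bound, use the construction above with $m=d-3$ and $S=[m]$. The proof of (5) applies to any training data independent of the new task. Since $\delta<1/4$, the cost must exceed $(d-3)/32$. ∎

Finally, we verify the last claim of Section 7. Take $m=N\ge4$ and $S=[N]$, and regard $u^S+\frac12$ as the return. The score $v$ is a three-dimensional order-preserving embedding of these preferences. The return has an exact factorization with norms bounded by an absolute constant, obtained by appending scaled standard basis vectors and a constant coordinate to the factors of $v$. By (5), every learner with at most $N/32$ expected comparisons loses more than $1/8$ in expected return.
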